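\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\Ps}{\mathbf{\Psi}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pp}[1]{\mathbf{P}_{#1}^{\perp}}

\begin{document}

\title{Limits of Matching Pursuit with Tree Pruning\\ on Generic Restricted Isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
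Matching pursuit with a tree pruning (TMP) searches a tree of partial supports. It completes each path by one thresholding step and discards the path if the resulting residual exceeds the best one from earlier layers. We show that this rule generically prevents uniform recovery. Let $N\ge 2K$ and $K\ge C\ln^2(eN/K)$, where $C$ is an absolute constant. For almost every $M\times N$ matrix with restricted isometry constant $\delta_{K+1}\le 1/30$, TMP fails on an open set of $K$-sparse signals, under every pre-selection that contains the most correlated column. This holds however large $M$ is. It persists if the pruning threshold is multiplied by any fixed factor and pruning is postponed for up to $cK/\ln^2(eN/K)$ layers, where $c>0$ is absolute. The signals involved may have a large dynamic range. For dynamic range at most $R$ and $K\to\infty$, we show that the sharp threshold on $\delta_{2K}$ is $(2/\sqrt5+o(1))/(R\sqrt K)$. Below it, TMP succeeds with a perfect pre-selection. Above it, there are instances on which TMP fails for every pre-selection containing the support.
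\end{abstract}

\section{Introduction}

The basic task of compressive sensing is to find a $K$-sparse vector $\x\in\R^N$ from measurements $\y=\Ph\x$, where $\Ph\in\R^{M\times N}$. A recovery guarantee is \emph{uniform} if one matrix serves all $K$-sparse signals. Such guarantees are usually expressed through the restricted isometry constants $\delta_k$ of $\Ph$. For example, $\ell_1$-minimization succeeds if $\delta_{2K}<\sqrt2-1$ \cite{candes}. Orthogonal matching pursuit (OMP) succeeds in $K$ steps if $\delta_{K+1}<1/\sqrt{K+1}$ \cite{mo}, and in $O(K)$ steps under a constant bound on $\delta_{O(K)}$ \cite{zhang}.

Tree search methods try to improve on OMP by following several partial supports at once \cite{cotter,astar,mmp}. In practice the tree has to be pruned, and a guarantee for the full tree need not apply to the pruned one \cite{comment}. The matching pursuit with a tree pruning (TMP) of Lee, Kwon, Choi and Shim \cite{tmp} makes pruning its central step. Each path is completed to $K$ indices by thresholding, and it is kept only if the completed set fits $\y$ as well as the best set from earlier layers. TMP performs well in the simulations of \cite{tmp}, and \cite[Theorem 3.9]{tmp} asserts uniform recovery under a condition that includes $\delta_M<1/3$. However, no matrix with $N>M\ge2$ meets this condition, and the proof relies on an incorrect lemma (see Section~\ref{sec:disc}). One might hope to obtain a guarantee with a smaller constant, or by choosing the matrix at random with enough rows.

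Our purpose is to show that neither is possible at large sparsity, and to find the guarantee that does hold. We prove two results.
\begin{enumerate}
\item Let $N\ge2K$ and $K\ge C\ln^2(eN/K)$. For \emph{almost every} matrix with $\delta_{K+1}\le1/30$, there is an open set of $K$-sparse signals on which TMP prunes its whole second layer and returns a wrong support (Theorem~\ref{thm:main}). The only requirement on the pre-selection is that it contain the column most correlated with $\y$. The result also covers any fixed slack factor in the pruning test, and exhaustive search to a depth of order $K/\ln^2(eN/K)$. When $N=O(K)$, this depth is optimal up to a constant. The theorem does not bound the dynamic range of the signals.
\item For signals with dynamic range at most $R$ and $K\to\infty$, the threshold on $\delta_{2K}$ is $(2/\sqrt5+o(1))/(R\sqrt K)$ (Theorem~\ref{thm:sharp}). It is attained when the pre-selection is exactly the support, and no pre-selection containing the support does better. Even for $R=1$, it is below the threshold of OMP.
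\end{enumerate}

The closest earlier negative results are of two kinds. The sharpness results for OMP \cite{mo,wen} exhibit specially constructed matrices. Donoho \cite{donoho} and Rauhut \cite{rauhut} show that greedy methods fail on random matrices when there are too few measurements. Theorem~\ref{thm:main} applies to all matrices in its class outside a null set, and additional measurements do not remove the failure. We know of no earlier result of this kind for a tree search pursuit.

It is elementary that a single thresholding step can overlook small entries. This alone does not defeat TMP, since a longer path can recover them. We have to arrange that one short path scores far better than all its competitors. That a look-ahead score need not improve along a path is familiar from rollout algorithms \cite{rollout}. Our proof finds this behavior in an arbitrary generic matrix of the class, by constructing a signal at which many correlations are tied. One ingredient is the Gaussian partial coloring argument of Gluskin and Giannopoulos \cite{gluskin,giann}.

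Section~\ref{sec:tmp} describes the algorithm, and Section~\ref{sec:analysis} proves the two results. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:concl} concludes.

\section{Matching Pursuit with a Tree Pruning}
\label{sec:tmp}

Let $\Omega=\{1,\dots,N\}$, let $\phi_j$ be the $j$-th column of $\Ph$, and let $T$ be the support of $\x$, with $|T|=K$. For $S\subseteq\Omega$, we write $\R^S$ for the vectors supported in $S$, and $\Pp{S}$ for the orthogonal projection onto the complement of the span of $\Ph_S$.

\subsection{Pre-selection}

The first stage chooses a set $\Theta\subseteq\Omega$ of indices on which the tree may branch. In \cite{tmp} it is produced by OMP with extra iterations or by generalized OMP (gOMP) \cite{gomp}, which picks the $L$ most correlated columns in each of $K$ iterations. Both methods begin by selecting an index that maximizes $|\phi_j^\top\y|$. We call the pre-selection \emph{perfect} if $\Theta=T$.

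\subsection{Tree Search with Pruning}

A \emph{path} is a set $S\subseteq\Omega$ with $1\le|S|\le K$. It is \emph{true} if $S\subseteq T$. Its correlations are
\[
c_S(j)=c_S(j;\x)=\phi_j^\top\Pp{S}\Ph\x,\qquad j\notin S.
\]
Its \emph{candidate} $C_S$ consists of $S$ and the $K-|S|$ indices of $\Omega\setminus S$ with the largest $|c_S(j)|$. These added indices form the noncausal set of \cite{tmp}. The \emph{cost} of $S$ is
\[
J_S=\|\Pp{C_S}\y\|_2 .
\]

We consider a family TMP$(d,\tau)$ with a delay $d\ge2$ and a slack $\tau\ge1$. Starting from the empty set, it processes the layers $i=1,\dots,K$ as follows.
\begin{enumerate}
\item Extend each survivor of layer $i-1$ by one new index of $\Theta$ in every possible way, and compute the costs.
\item If $i<d$, keep all these paths. If $i\ge d$, keep those with $J_S\le\tau\epsilon_i$, where $\epsilon_i$ is the least cost computed in layers $1,\dots,i-1$.
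\end{enumerate}
The output is a candidate of least cost among those computed. The algorithm of \cite{tmp}, with its large initial threshold, is TMP$(2,1)$. We call it simply TMP.

\section{Performance Analysis}
\label{sec:analysis}

\begin{definition}
The restricted isometry constant $\delta_k$ is the least $\delta\ge0$ such that
$(1-\delta)\|\z\|_2^2\le\|\Ph\z\|_2^2\le(1+\delta)\|\z\|_2^2$ for all $k$-sparse $\z$.
\end{definition}

Equivalently, $\|\Ph_I^\top\Ph_I-\I\|\le\delta_k$ whenever $|I|\le k$. We also use the following standard fact.

\begin{lemma}\label{lem:proj}
If $\z$ vanishes on $V$, $|V|+\|\z\|_0\le k$ and $\delta_k<1$, then
\[
(1-\delta_k)\|\z\|_2^2\le\|\Pp{V}\Ph\z\|_2^2\le(1+\delta_k)\|\z\|_2^2 .
\]
\end{lemma}
\begin{IEEEproof}
A projection does not increase norms, which gives the upper bound. For the lower bound, write $\Pp{V}\Ph\z=\Ph(\z-\z')$ with $\z'\in\R^V$, and note that $\|\z-\z'\|_2\ge\|\z\|_2$.
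\end{IEEEproof}

\subsection{Failure for Almost Every Matrix}

By \emph{almost every} matrix we mean with probability one under any law whose columns are independent and give mass zero to every affine hyperplane of $\R^M$. This covers Gaussian matrices, and hence Lebesgue measure. It also covers independent uniform columns on the unit sphere.

Fix an index $a$, and write $c_a$ for $c_{\{a\}}$. We want the path $\{a\}$ to have a wrong candidate whose cost no other short path can approach. We look for a signal with three properties.
\begin{enumerate}
\item The remaining support indices have the largest values of $|c_a(j)|$.
\item Directly below them, many indices are tied for the last places in $C_{\{a\}}$.
\item No other short path has a tie.
\end{enumerate}
Near such a signal, we can choose among exponentially many candidates for $\{a\}$ while all the other candidates stay fixed.

Let $U\subseteq\Omega\setminus\{a\}$. We call a sign pattern $\s\in\{\pm1\}^U$ \emph{separable} if some $\x\in\R^U$ satisfies
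\begin{equation}\label{eq:sep}
s_jc_a(j;\x)>1\quad(j\in U),\qquad |c_a(w;\x)|\le1\quad(w\notin U\cup\{a\}).
\end{equation}
The first lemma gives a set of prescribed size with many separable patterns. It needs no genericity.

\begin{lemma}\label{lem:patterns}
Let $K\ge2000$, $2K\le N\le e^K$, $K/2<k<K$ and $\delta_{K+1}\le1/30$. For every $a$, some $U\subseteq\Omega\setminus\{a\}$ with $|U|=k$ has at least $e^{K/50}$ separable patterns.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:patterns}.
\end{IEEEproof}

For $A$ disjoint from $U\cup\{a\}$ and $\sigma\in\{\pm1\}^A$, define
\[
\mathcal L(A,\sigma)=\{\x\in\R^{U\cup\{a\}}: c_a(w;\x)=\sigma_w\text{ for all }w\in A\}.
\]
The next lemma shows that ties for $\{a\}$ generically force no tie for another short path.

\begin{lemma}\label{lem:generic}
Let $r,d,k$ be positive integers with $r+d+3\le k<M$. Almost every $\Ph$ has the following properties for all disjoint $\{a\},U,A$ with $|U|=k$ and all $\sigma\in\{\pm1\}^A$.
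\begin{enumerate}
\item[(i)] If $|A|\le k$, the linear forms $c_a(w;\cdot)$, $w\in A$, are linearly independent on $\R^U$. If $|A|>k$, then $\mathcal L(A,\sigma)$ is empty.
\item[(ii)] If $|A|=r$, $1\le|S|\le d$, $S\ne\{a\}$, and $i,j\notin S$ are distinct, then neither of the forms $c_S(i;\cdot)\pm c_S(j;\cdot)$ vanishes identically on $\mathcal L(A,\sigma)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:generic}.
\end{IEEEproof}

The third lemma turns many separable patterns into one large tie.

\begin{lemma}\label{lem:tie}
Suppose that $\Ph$ has property (i), that $|U|=k\ge r$, and that $N\ge2k+1$. If $U$ has more than $(eN/r)^{2r}$ separable patterns, then there are $\x\in\R^U$ and a set $A$ of $r$ indices outside $U\cup\{a\}$ such that
\begin{equation}\label{eq:tie}
|c_a(j;\x)|\ \begin{cases}>1,& j\in U,\\ =1,& j\in A,\\ <1,& j\notin U\cup A\cup\{a\}.\end{cases}
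\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tie}.
\end{IEEEproof}

Combining the three lemmas gives our main result. We have not optimized the constants.

\begin{theorem}[Generic failure of TMP]\label{thm:main}
Let $N\ge2K$, $\ell=\ln(eN/K)$ and $2\le d\le10^{-6}K/\ell^2$. For every $M$, almost every $\Ph\in\R^{M\times N}$ with $\delta_{K+1}\le1/30$ has the following property. For every $\tau\ge1$ and $a\in\Omega$, there are a set $T\ni a$ of size $K$ and a nonempty open subset of $\R^T$, consisting of signals with support $T$, on which
\begin{enumerate}
\item $a$ is the unique maximizer of $|\phi_j^\top\y|$;
\item $C_{\{a\}}$ omits at least $10^{-4}K/\ell$ indices of $T$;
\item $J_S>\tau J_{\{a\}}$ for every path $S\ne\{a\}$ with $|S|\le d$.
\end{enumerate}
The candidates involved do not depend on a tie-breaking rule. Consequently, for every $\Theta\ni a$, TMP$(d,\tau)$ has no survivor in layer $d$, never generates $T$, and returns $C_{\{a\}}$.
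\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Parameters.} Put
\[
h=\lceil10^{-4}K/\ell\rceil,\qquad r=4h,\qquad k=K-1-2h.
\]
The hypothesis gives $K\ge2\cdot10^6\ell^2$. Hence $N\le e^K$, $r\le8\cdot10^{-4}K/\ell$, $k>K/2$ and $r+d+3\le k$. Also $M>K$, because $\delta_{K+1}<1$.

The function $t\ln(eN/t)$ increases on $(0,N]$. Since $\ell\ge1$ and $2\ln\ell\le\ell$, its value at $t=\alpha K/\ell^i$, for $0<\alpha\le1$ and $i\in\{1,2\}$, is at most $\alpha(2+\ln(1/\alpha))K/\ell^{i-1}$. Therefore
\begin{equation}\label{eq:param}
2r\ln\frac{eN}{r}\le0.015K<\frac K{50},\qquad
d\ln\frac{eN}{d}\le1.6\cdot10^{-5}\frac K\ell<h\ln2 .
\end{equation}
Fix a matrix with $\delta_{K+1}\le1/30$ and the properties in Lemma~\ref{lem:generic}. Let $\mathcal P$ be the family of all paths $S\neq\{a\}$ with $|S|\le d$. By \eqref{eq:param}, $|\mathcal P|\le(eN/d)^d<2^h$.

\emph{Step 2: A tie for one path only.} Lemmas~\ref{lem:patterns} and~\ref{lem:tie} give $U$, $A$ and a vector $\x^0$ satisfying \eqref{eq:tie}. It lies in $\mathcal L(A,\sigma)$ for some $\sigma$. The correlations $c_a$ do not depend on the entry $x_a$, and
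\[
\|\phi_a\|_2^2\ge29/30>1/30\ge|\phi_j^\top\phi_a|\qquad(j\ne a).
\]
By making $x^0_a$ large, we therefore obtain assertion 1) and retain \eqref{eq:tie}.

These conditions are open in $\mathcal L(A,\sigma)$. By Lemma~\ref{lem:generic}(ii), the points at which some $S\in\mathcal P$ has two correlations of equal magnitude lie in finitely many proper affine subspaces of $\mathcal L(A,\sigma)$. Move $\x^0$ slightly to avoid them. Then $\x^0$ has an open neighborhood $O\subseteq\R^N$ on which assertion 1) holds and each $C_S$, $S\in\mathcal P$, is constant. After shrinking $O$, the magnitudes $|c_a(j)|$ rank $U$ strictly above $A$, and $A$ strictly above the remaining indices, throughout $O$.

\emph{Step 3: Breaking the tie.} A candidate containing $U\cup\{a\}$ has only $2h$ further elements. Hence it contains at most
\[
\binom{2h}{h}\le2^{-h}\binom{4h}{h}
\]
of the $h$-element subsets of $A$. Since $|\mathcal P|<2^h$, some $D\subset A$ with $|D|=h$ satisfies
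\begin{equation}\label{eq:miss}
T_0:=\{a\}\cup U\cup D\not\subseteq C_S\qquad\text{for all }S\in\mathcal P.
\end{equation}
Choose disjoint $h$-element sets $D',Z\subset A\setminus D$. By Lemma~\ref{lem:generic}(i), an arbitrarily small change of $\x^0$ on $U$ ranks $D\cup D'$ strictly above the rest of $A$. Thus there is an open set $O'\subseteq O$, meeting $\R^{T_0}$, on which
\[
C_{\{a\}}=T_0\cup D'.
\]

\emph{Step 4: The signals.} Any $K+1$ columns of $\Ph$ are linearly independent. By \eqref{eq:miss}, for each $S\in\mathcal P$ the equation $\Pp{C_S}\Ph\x=\mathbf 0$ therefore defines a proper subspace of $\R^{T_0}$. Choose $\x^1\in O'\cap\R^{T_0}$ outside all these subspaces. At $\x^1$ we have $J_{\{a\}}=0<J_S$ for every $S\in\mathcal P$. The costs are continuous on $O'$, so assertion 3) holds on an open neighborhood $O''\subseteq O'$ of $\x^1$.

Let $T=T_0\cup Z$, which has $1+k+2h=K$ elements. The vectors in $O''$ with support exactly $T$ form a nonempty open subset of $\R^T$. For each of them, $C_{\{a\}}$ omits the $h$ indices of $Z$. This proves assertion 2).

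Finally, if $a\in\Theta$, then $\{a\}$ is evaluated in layer one. Assertion 3) gives $\epsilon_d=J_{\{a\}}$, so every path in layer $d$ is pruned and $C_{\{a\}}$ is returned. Every other evaluated path has positive cost, so its candidate is not $T$.
\end{IEEEproof}

All the comparisons at the final signals are strict and continuous in $\y$. The same wrong support is therefore returned under any sufficiently small measurement noise.

\begin{corollary}\label{cor:gauss}
There are absolute constants $C,c>0$ with the following property. Let $N\ge2K$, $K\ge C\ln^2(eN/K)$ and $M\ge CK\ln(eN/K)$, and let $\Ph$ have independent $\mathcal N(0,1/M)$ entries. With probability at least $1-2e^{-cM}$, $\ell_1$-minimization recovers every $K$-sparse signal, while TMP with OMP or gOMP pre-selection fails on some $K$-sparse signal.
\end{corollary}
\begin{IEEEproof}
With the stated probability, $\delta_{2K}\le1/30$ \cite[Theorem 9.2]{book}. Apply the condition $\delta_{2K}<\sqrt2-1$ of \cite{candes}, and Theorem~\ref{thm:main} with $d=2$.
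\end{IEEEproof}

In particular, for such $K$ and $N$, the probability that TMP is uniformly correct tends to zero as $M\to\infty$.

\subsection{The Sharp Threshold for Bounded Dynamic Range}

The entries on $Z$ in the preceding proof may be very small. We now determine the guarantee when the dynamic range is bounded. Let $\mathcal X_{K,R}$ be the set of signals with exactly $K$ nonzero entries, all with magnitudes in $[1,R]$.

\begin{theorem}[Sharp recovery condition]\label{thm:sharp}
For every $\varepsilon\in(0,1/10]$ there is $K_0$ such that the following hold for all $K\ge K_0$, $N\ge2K$ and $R\ge1$.
\begin{enumerate}
\item[(a)] If $\delta_{2K}\le(2/\sqrt5-\varepsilon)/(R\sqrt K)$, then TMP with $\Theta=T$ recovers every $\x\in\mathcal X_{K,R}$.
\item[(b)] There are $\x\in\mathcal X_{K,R}$ and an $N\times N$ matrix with unit columns and $\delta_N\le(2/\sqrt5+\varepsilon)/(R\sqrt K)$ for which TMP fails with every $\Theta\supseteq T$.
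\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of (a)]
Changing the signs of columns, we may assume that $\x$ is positive on $T$. Put $\theta=2/\sqrt5-\varepsilon$ and $\gamma=1-\theta\sqrt5/2>0$. Let $\G=\Ph^\top\Ph$, $c(j)=(\G\x)_j$ and $\Delta_j=c(j)-x_j$. The restriction of $\Delta$ to $T$ and any two further indices has norm at most $\delta_{2K}\|\x\|_2\le\theta$. In particular, $0<c(j)\le R+1$ on $T$. For a true path with $|S|\le3$ and $j\notin S$,
\begin{equation}\label{eq:drift}
|c_S(j)-c(j)|=|\G_{jS}\G_{SS}^{-1}(\G\x)_S|
\le\frac{\sqrt3(R+1)\delta_{2K}}{1-\delta_{2K}}<\frac\gamma2
\end{equation}
once $K$ is large in terms of $\varepsilon$.

Let $m_1,\dots,m_4\in T$ have the four smallest values of $c$ on $T$, in increasing order. Let $w,w'\notin T$ have the largest and second largest values of $|c|$ outside $T$. The Cauchy--Schwarz inequality gives
\begin{align}
c(m_4)-|c(w)|&\ge1+\tfrac14\textstyle\sum_{i=1}^4\Delta_{m_i}-|\Delta_w|\ge1-\theta\sqrt{5/4}=\gamma,\label{eq:four}\\
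\big(c(m_3)-|c(w)|\big)+\big(c(m_1)-|c(w')|\big)&\ge2+\Delta_{m_3}+\Delta_{m_1}-|\Delta_w|-|\Delta_{w'}|\ge2\gamma.\label{eq:two}
\end{align}
TMP evaluates every true pair. If $c(m_3)-|c(w)|\ge\gamma$, then \eqref{eq:drift} shows that $\{m_1,m_2\}$ has candidate $T$.

Otherwise, \eqref{eq:two} gives $c(m_1)-|c(w')|\ge\gamma$. Consider a true path of length at most three. By \eqref{eq:drift}, $w$ is the only wrong index that can tie with or outrank a true one. By \eqref{eq:four}, it can do so only against $m_1,m_2,m_3$. The candidate of the path is therefore $T$ or one of
\[
T_i=(T\setminus\{m_i\})\cup\{w\},\qquad i=1,2,3.
\]
Choose $i$ minimizing $\|\Pp{T_i}\y\|_2$. If $T$ is not generated in the first two layers, the pair $\{m_1,m_2,m_3\}\setminus\{m_i\}$ has candidate $T_i$. Its cost is then at most $\epsilon_2$, so it survives. Its child $\{m_1,m_2,m_3\}$ has candidate $T$.

In all cases $T$ is generated. Since $\delta_{2K}<1$, it is the only $K$-element set with zero residual, so it is returned.
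\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
We construct a Gram matrix on $K+1$ indices, and then add $N-K-1$ orthonormal columns orthogonal to these. The added columns have zero correlation for every true path.

\emph{Step 1: Four weak entries.} Let $T=B\cup\{1,2,3,4\}$, where $|B|=n=K-4$, and let $w$ be the remaining index. Call $1,2,3,4$ \emph{weak}. Set $x_j=R$ on $B$ and $x_j=1$ on the weak indices. With $\rho=1+\varepsilon$ and coordinate vectors $\e_j$, put
\[
\bu=\frac\rho5(4\e_w-\e_1-\e_2-\e_3-\e_4),\qquad
\G_0=\I+\frac{\bu\mathbf 1_B^\top+\mathbf 1_B\bu^\top}{Rn}.
\]
Then $\|\G_0-\I\|=2\rho/(R\sqrt{5n})$, which is strictly below the required bound for large $K$.

The vector $\G_0\x$ equals $R-4\rho/(5Rn)$ on $B$, equals $1-\rho/5$ on the weak indices, and equals $4\rho/5$ at $w$. Let $S$ be a true path with $|S|\le2$, and let $\hat\x^S\in\R^S$ be its least squares coefficient vector. The off-diagonal entries of $\G_0$ are $O(1/(Rn))$. Hence $\hat x^S_j$ for $j\in S$, and $c_S(j)$ for $j\notin S$, both equal $(\G_0\x)_j+O(1/n)$, with absolute implied constants.

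For large $K$, the correlations on $(T\cup\{w\})\setminus S$ are thus positive, and the weak ones are strictly below the others. This remains true for Gram matrices close to $\G_0$. So $C_S=T_i:=(T\setminus\{i\})\cup\{w\}$, where $i$ is a weak index outside $S$ of least correlation.

\emph{Step 2: Choosing the omitted index.} Fix distinct $a,a'\in B$. Put $v_a=0$, $v_{a'}=-(n-2)$, and $v_b=1$ for the other $b\in B$. These numbers sum to zero, and any two of them have a sum of magnitude at least one. Let $\mathbf H$ be the symmetric matrix with
\[
H_{1b}=\frac3{2Rn},\quad H_{2b}=-H_{3b}=\frac{v_b}R\quad(b\in B),\qquad
H_{23}=H_{24}=H_{34}=1,\qquad H_{1w}=\omega,
\]
and with all entries zero apart from these and their transposes. We use $\G=\G_0+\eta\mathbf H$, choosing first $\omega$ large and then $\eta>0$ small. This matrix is positive definite, has unit diagonal, and satisfies the required bound.

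For weak $i,j$ we have $\G_0(\e_i-\e_j)=\e_i-\e_j$. If $i,j\notin S$, it follows that, as $\eta\to0$,
\[
c_S(i)-c_S(j)=(\e_i-\e_j)^\top\G(\x-\hat\x^S)=\eta(\xi_i-\xi_j)+o(\eta),
\]
where $\xi=\mathbf H(\x-\hat\x^S)$ is evaluated at $\eta=0$. The weak coordinates of $\xi$ do not involve $\omega$. They satisfy
\[
\xi_1=\frac32+O(1/n),\qquad
\xi_i=2+t_i-\sum_{j\in S\cap\{2,3,4\}}\hat x^S_j\quad(i\in\{2,3,4\}\setminus S),
\]
where $(t_2,t_3,t_4)=(-t,t,0)$ and $t=\sum_{b\in S\cap B}v_b\hat x_b^S/R$.

For $S=\{a\}$ we get $\xi_2=\xi_3=\xi_4=2$, so $C_{\{a\}}=T_1$. We claim that no true pair $S$ has candidate $T_1$. This is clear if $1\in S$. There are two other cases.
\begin{itemize}
\item If $S\subset B$, both coefficients $\hat x_b^S$ equal $R-4\rho/(5Rn)$. Hence $|t|\ge1-O(1/n)$ and $\min(\xi_2,\xi_3)\le1+O(1/n)<\xi_1$.
\item If $S$ meets $\{2,3,4\}$, either two of these indices remain outside $S$, or $t=0$. So some remaining $i$ has $t_i\le0$. For this index, $\xi_i\le1+\rho/5+O(1/n)<\xi_1$.
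\end{itemize}

\emph{Step 3: Comparing the costs.} Since $x_i=1$, the residual norm of $T_i$ is $((\G^{-1})_{ii})^{-1/2}$. At $\eta=0$ these four norms are equal. Let $\mathbf Q=\G_0^{-1}$. By the Schur complement formula, its block on $\{1,2,3,4,w\}$ is
\[
\I+\frac{\bu\bu^\top}{R^2n-\|\bu\|_2^2}.
\]
Thus $Q_{iw}=Q_{1w}<0$ and $Q_{11}-Q_{i1}=1$ for $i=2,3,4$. The derivative of $\G^{-1}$ at $\eta=0$ is $-\mathbf{QHQ}$. Hence the derivative of $(\G^{-1})_{11}-(\G^{-1})_{ii}$ is $-2\omega Q_{1w}$ plus a term independent of $\omega$. Choose $\omega$ so that all three derivatives are positive.

For small $\eta>0$, the set $T_1$ then has a strictly smaller residual than $T_2,T_3,T_4$. As $a\in\Theta$, every true pair is pruned. No path in the first two layers has candidate $T$, and every later path contains a wrong index. So $T$ is never generated.
\end{IEEEproof}

\section{Discussions}
\label{sec:disc}

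\subsection{The Earlier Guarantee}

The condition $\delta_M<1/3$ in \cite{tmp} excludes every matrix with $N>M\ge2$. To see this, take a nonzero null vector $\z$ on $M+1$ coordinates, and let $z_j$ have the least magnitude among them. If $\delta_M<1$, then $z_j\ne0$ and
\[
(1-\delta_M)Mz_j^2\le\|\Ph(\z-z_j\e_j)\|_2^2=z_j^2\|\phi_j\|_2^2\le(1+\delta_M)z_j^2 .
\]
Hence $\delta_M\ge(M-1)/(M+1)\ge1/3$.

The proof in \cite{tmp} uses its Lemma 3.6, which bounds the smallest true correlation from below by a multiple of $\|\x_{T\setminus S}\|_2$. For $\Ph=\I$ the multiple is one, so the bound fails whenever two true entries remain.

The statement of \cite[Theorem 3.9]{tmp} fails as well. For $L=2$, $R=1$ and large $K$, the matrix of Theorem~\ref{thm:sharp}(b) satisfies its hypothesis $\delta_N<\sqrt2/(\sqrt2+\sqrt K)$. In that example $w$ is the only wrong column that can correlate with a residual. So gOMP picks a new true index in every iteration until it has all of $T$, and TMP then fails.

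\subsection{Scope of the Results}

The exceptional null set in Theorem~\ref{thm:main} cannot be dropped, since TMP with gOMP pre-selection is correct for orthonormal columns. The depth cannot reach $K$, since the path $T$ has cost zero. The theorem gives no lower bound on the size of the missed entries or on the probability of failure for a random signal. It is therefore consistent with the simulations in \cite{tmp}.

The example in Theorem~\ref{thm:sharp}(b) can be made underdetermined when $N$ is large enough, with $\delta_{2K}$ in place of $\delta_N$. It suffices to replace the added orthonormal block by a wide matrix with unit columns and a small enough $\delta_{2K}$.

Both theorems concern completion by one thresholding step and comparison with the best earlier cost. A footnote in \cite{tmp} also allows the noncausal set to be computed iteratively, and our results do not cover that variant. Indeed, if $\delta_{K+1}<1/\sqrt{K+1}$, completing the most correlated index by OMP already gives $T$ \cite{mo}.

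\section{Conclusions}
\label{sec:concl}

We have shown that, for $N\ge2K$ and $K\ge C\ln^2(eN/K)$, TMP with its usual pre-selections is not uniformly correct on almost every matrix with $\delta_{K+1}\le1/30$. The cause is a single path whose completion is accidentally good enough to eliminate all the others. For dynamic range at most $R$ and a perfect pre-selection, a uniform guarantee does hold, with the asymptotically sharp threshold $2/(R\sqrt{5K})$ on $\delta_{2K}$. It remains open whether the generic failure extends to every fixed bound $\delta_{K+1}\le\delta<1$, and whether the exceptional set contains a matrix with $N\ge2M$.

\appendices

\section{Proof of Lemma \ref{lem:patterns}}
\label{app:patterns}

Let $\delta=1/30$. Let $\Ps$ have the columns $\psi_j=\Pp{\{a\}}\phi_j$, $j\ne a$, and put $\E=\Ps^\top\Ps-\I$. Then $c_a(j;\z)=z_j+(\E\z)_j$. By Lemma~\ref{lem:proj}, every principal submatrix of $\E$ of order at most $K$ has norm at most $\delta$. Fix $I\subseteq\Omega\setminus\{a\}$ of size $m=\lfloor K/2\rfloor$, and consider the symmetric convex set
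\[
\mathcal B=\{\z\in\R^I:\|\E\z\|_\infty\le2/5\}.
\]

\emph{Step 1: The Gaussian measure of $\mathcal B$.} Let $\g\in\R^I$ have independent $\mathcal N(0,9)$ entries, and let $\mu$ be its law. Put $\pi_j=\Pr(|(\E\g)_j|>2/5)$. The variance of $(\E\g)_j$ is at most $9\delta^2$, so $\pi_j\le1/16$ by Chebyshev's inequality.

Let $\nu$ be the number of indices with $|(\E\g)_j|>2/5$. For $|W|\le m$ we have $\|(\E\g)_W\|_2\le\delta\|\g\|_2$. Consequently $\min(\nu,m)\le\|\g\|_2^2/144$, so $\nu\le\|\g\|_2^2/144$ unless $\|\g\|_2^2\ge144m$. By the Chernoff bound for a chi-square variable, this last event has probability at most $(16e^{-15})^{m/2}\le e^{-6m}$. Hence
\[
\sum_j\pi_j=\mathbb E\,\nu\le\frac{9m}{144}+Ne^{-6m}\le\frac m{16}+1.
\]
\v{S}id\'ak's inequality \cite{sidak} states that centered jointly Gaussian variables satisfy $\Pr(|X_j|\le t\text{ for all }j)\ge\prod_j\Pr(|X_j|\le t)$. Since $1-\pi_j\ge e^{-16\pi_j/15}$, it gives
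\[
\mu(\mathcal B)\ge e^{-m/15-16/15}.
\]

\emph{Step 2: Many sign vectors with one support.} We use the translation argument of \cite{gluskin,giann}. For $\s\in\{\pm1\}^I$, the symmetry of $\mathcal B$ gives
\[
\mu(\s+\mathcal B)=e^{-m/18}\int_{\mathcal B}\cosh(\s^\top\z/9)\,d\mu(\z)\ge e^{-m/18}\mu(\mathcal B).
\]
Summing over $\s$, we find a family $\mathcal F\subseteq\{\pm1\}^I$ whose translates $\s+\mathcal B$ have a common point, with
\[
|\mathcal F|\ge2^me^{-11m/90-16/15}.
\]
For $\s,\s'\in\mathcal F$, symmetry and convexity give $(\s-\s')/2\in\mathcal B\cap\{0,\pm1\}^I$.

Let $n(V)$ count the vectors of $\mathcal B\cap\{0,\pm1\}^I$ with support $V$. Each such vector arises from at most $2^{m-|V|}$ ordered pairs. Thus
\[
|\mathcal F|^2\le\sum_{V\subseteq I}n(V)2^{m-|V|}\le3^m\max_Vn(V).
\]
As $\ln(4/3)-11/45>0.043$ and $K\ge2000$, some $V\subseteq I$ satisfies
\[
n(V)\ge e^{0.043m-32/15}\ge e^{K/50}.
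\]

\emph{Step 3: Enlarging the support to size $k$.} Put $b=k-|V|\ge1$ and $\chi_j=\Pp{V\cup\{a\}}\phi_j$. Among all $b$-element sets $Y$ disjoint from $V\cup\{a\}$ and all signs $q_j=\pm1$, maximize the norm of
\[
\p=\sum_{j\in Y}q_j\chi_j .
\]
Let $U=V\cup Y$. For $j\in Y$ and $w\notin U\cup\{a\}$, maximality gives $\|\p-q_j\chi_j\pm\chi_w\|_2\le\|\p\|_2$. Lemma~\ref{lem:proj} gives $\|q_j\chi_j\mp\chi_w\|_2^2\ge2(1-\delta)$. Expanding the square and using $\chi_i^\top\p=\phi_i^\top\p$, we obtain
\[
q_j\phi_j^\top\p\ge1-\delta+|\phi_w^\top\p|.
\]
The average of the left side over $j\in Y$ is $\|\p\|_2^2/b\le1+\delta$. It follows that
\[
\phi_j^\top\p=0\ \ (j\in V),\qquad
q_j\phi_j^\top\p\ge1-\delta\ \ (j\in Y),\qquad
|\phi_w^\top\p|\le2\delta\ \ (w\notin U\cup\{a\}).
\]
The vector $\p$ lies in the span of $\Ph_{U\cup\{a\}}$ and is orthogonal to $\phi_a$. So $\p=\Ps\z^*$ for some $\z^*\in\R^U$.

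Take any of the $n(V)$ vectors $\z$ from Step 2, and let $\x=2(\z+\z^*)$. On $V$ we have $z_jc_a(j;\x)\ge6/5$. On $Y$ we have $q_jc_a(j;\x)\ge2(1-\delta-2/5)>1$. Outside $U\cup\{a\}$ we have $|c_a(w;\x)|\le2(2/5+2\delta)<1$. The pattern equal to $\z$ on $V$ and to $q$ on $Y$ is therefore separable, and distinct $\z$ give distinct patterns. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:generic}}
\label{app:generic}

There are finitely many choices of indices and signs, so we may fix one. We use two observations. If a random vector gives mass zero to all affine hyperplanes, then so does its image under a surjective affine map. Also, at most $n$ independent random vectors of this kind in $\R^n$ are almost surely linearly independent. In particular, any $M$ or fewer columns of $\Ph$ are almost surely linearly independent. As before, let $\psi_j=\Pp{\{a\}}\phi_j$.

(i) Condition on $\Ph_{U\cup\{a\}}$. The form $c_a(w;\cdot)$ has coefficient vector $\Ps_U^\top\phi_w$, and $\Ps_U$ has rank $k$. These vectors are independent for different $w$ and give mass zero to hyperplanes. So any $k$ or fewer of them are almost surely linearly independent. If $|A|>k$, then $k$ of the equations defining $\mathcal L(A,\sigma)$ determine a nonzero $\x_U$. A further equation puts a new column on a given affine hyperplane, which has probability zero.

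(ii) The form in question is $\x\mapsto\bv^\top\Ph\x$, where
\[
\bv=\Pp{S}(\phi_i\pm\phi_j)=\Ph\beta .
\]
Here $\beta_i=1$, $\beta_j=\pm1$, $\beta_S=-\Ph_S^\dagger(\phi_i\pm\phi_j)$, and $\beta$ vanishes elsewhere. Given $\Ph_S$ and $\phi_j$, the vector $\beta_S$ gives mass zero to affine hyperplanes of $\R^S$. Hence, almost surely, all its entries are nonzero and
\begin{equation}\label{eq:beta}
S\cap A\ne\emptyset\quad\Longrightarrow\quad\sum_{w\in A}\sigma_w\beta_w\ne0 .
\end{equation}
Let $I=A\cup S\cup\{a,i,j\}$. As $|I|\le r+d+3<M$, the columns of $\Ph_I$ are almost surely linearly independent. Condition on them. There are two cases.

First suppose that $\bv$ lies in the span of $\{\psi_w:w\in A\}$. Each $\psi_w$ is $\phi_w$ minus a multiple of $\phi_a$. Comparing coefficients gives $\bv=\sum_{w\in A}\beta_w\psi_w$ and $S\setminus\{a\}\subseteq A$. The set $S\setminus\{a\}$ is nonempty. By \eqref{eq:beta}, the form equals the nonzero constant $\sum_{w\in A}\sigma_w\beta_w$ on $\mathcal L(A,\sigma)$, which is nonempty by (i).

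Otherwise, $\bv$ and the $\psi_w$, $w\in A$, are $r+1$ linearly independent vectors determined by $\Ph_I$. There are at least $k-d-2\ge r+1$ indices $u\in U\setminus I$. For each of them, the inner products of $\phi_u$ with these vectors form a random vector in $\R^{r+1}$ that gives mass zero to hyperplanes. These random vectors are independent, so they almost surely span $\R^{r+1}$. The form $\bv^\top\Ph\x$ and the $r$ forms $c_a(w;\x)$ are then linearly independent on $\R^{U\cup\{a\}}$. Hence the first is not constant on $\mathcal L(A,\sigma)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:tie}}
\label{app:tie}

Let $W=\Omega\setminus(U\cup\{a\})$, so $|W|\ge k$. By property (i), $\Ps_U$ has rank $k$. We may therefore use the correlations $u_j=c_a(j;\x)$, $j\in U$, as coordinates on $\R^U$. In these coordinates $c_a(w;\x)=\mathbf b_w^\top\bu$, where $\mathbf b_w=\Ps_U^\dagger\psi_w$. The vectors $\mathbf b_w$, $w\in W$, span $\R^U$ by property (i). Hence
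\[
\Pi=\{\bu\in\R^U:|\mathbf b_w^\top\bu|\le1\text{ for all }w\in W\}
\]
is a bounded polytope.

For each separable pattern $\s$, maximize $\prod_{j\in U}(s_ju_j-1)$ over the points of $\Pi$ with $s_ju_j\ge1$ for all $j$. The maximum is positive by \eqref{eq:sep}. Let $\bu$ be a maximizer, and let $A_{\s}=\{w\in W:|\mathbf b_w^\top\bu|=1\}$. Every direction orthogonal to the $\mathbf b_w$, $w\in A_{\s}$, is feasible for a small step either way. The gradient of the logarithm of the objective therefore satisfies
\[
\left(\frac{s_j}{s_ju_j-1}\right)_{j\in U}\in\operatorname{span}\{\mathbf b_w:w\in A_{\s}\}.
\]
This vector has sign pattern $\s$.

Suppose that $|A_{\s}|<r$ for every separable $\s$. Then every separable pattern is the sign pattern of a linear combination of some $r$ of the vectors $\mathbf b_w$. There are at most $\binom Nr\le(eN/r)^r$ ways to choose these vectors. For each choice, the number of patterns is at most the number of regions cut out by $k$ hyperplanes in $\R^r$. This number is at most $\sum_{i\le r}\binom ki\le(eN/r)^r$. So there are at most $(eN/r)^{2r}$ separable patterns, contrary to the hypothesis.

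Thus $|A_{\s}|\ge r$ for some $\s$. By property (i), $|A_{\s}|\le k$ and the vectors $\mathbf b_w$, $w\in A_{\s}$, are linearly independent. Choose $A\subseteq A_{\s}$ of size $r$. Move the maximizer slightly, keeping $\mathbf b_w^\top\bu$ fixed on $A$ and reducing its magnitude on $A_{\s}\setminus A$. All strict inequalities persist, so the corresponding $\x$ satisfies \eqref{eq:tie}. \hfill$\blacksquare$

\end{document}
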